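# The Logarithmic Price of a Decision Lag in Impulse Control of Finite Markov Chains with Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the removal of the decision lag $h$ from finite horizon impulse control with a fixed execution delay, positive and shorter than the horizon. The underlying process is a finite Markov chain, the data are time-homogeneous and undiscounted, and impulse costs are non-negative. We prove that the lag reduces the value by $O(1/\log(1/h))$, and that this order is attained by a chain with four states and one action. In that example, accuracy $\varepsilon$ requires exponentially many impulses in $1/\varepsilon$. The worst-case order is $\sqrt h$ when all impulses are free, and $h$ when all have a positive cost. We also construct a single finite model for which it is undecidable whether the problem without lag has an optimal strategy at a given rational horizon.

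**Keywords:** impulse control, decision lag, execution delay, Markov chain, rate of convergence, undecidability

## 1. Introduction

Orders in inventory management, maintenance and trading take effect some time after they are placed. Impulse control with such an execution delay goes back to Robin [18]. It was developed for inventories by Bar-Ilan and Sulem [2], for jump diffusions by Øksendal and Sulem [15], and for diffusions with several pending orders by Bruder and Pham [5]. To keep the state finite-dimensional one usually limits the number of pending orders, as in the recent papers [3, 7].

Palczewski and Stettner [17] do this through a decision lag: consecutive orders must be at least $h>0$ apart. For weak Feller processes and an arbitrary delay $\Delta$, they reduce the problem to finitely many stopping problems and construct an optimal strategy. They close by proposing the removal of the lag. They expect this to eliminate all discontinuities in the horizon except the one at $\Delta$. They also warn that the system of stopping problems becomes infinite and may fail to produce a strategy.

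The present paper determines how far this proposal can be carried for finite Markov chains. Throughout, the horizon satisfies $T>\Delta>0$, the data are time-homogeneous and undiscounted, and impulse costs are non-negative. Our main object is the *price of the lag*
$$v_0-v_h,$$
where $v_h$ is the value with lag $h$. Theorems 3.1 and 4.1 and Proposition 4.2 give its exact worst-case order.

| Impulse costs | Worst-case order of $v_0-v_h$ |
|---|---|
| strictly positive | $h$ |
| identically zero | $\sqrt h$ |
| non-negative | $1/\log(1/h)$ |

Costs that vanish in some states and not in others can thus be far worse than either extreme. For a four-state chain and $T\le2\Delta$ we obtain
$$v_0-v_h\sim\frac{(T-\Delta)^2}{2\log(1/h)}.$$
Truncation at $n$ impulses likewise has worst-case error of order $1/\log n$. The upper bound confirms, for finite chains with no initial pending orders, the continuity expected in [17] (Corollary 3.4). Existence behaves differently. The horizons at which an optimal strategy without lag exists can form an undecidable set (Theorem 5.1).

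To our knowledge, no rate for the removal of the lag under delay was known. The closest results concern problems without delay. Dufour and Piunovskiy [6] observe that simultaneous impulses can be separated at an arbitrarily small loss. Freezing the control of a diffusion on intervals of length $h$ costs $O(h^{1/6})$ by Krylov [10], improved to $O(h^{1/4})$ in [9]. For finite chains with controlled rates, Zhong and Ouyang [21] show that the loss is $\chi h+o(h)$ and identify $\chi$. With finitely many actions, such chains have optimal policies with finitely many switches (Miller [14]). Our examples show that delayed impulse control admits neither a general power rate nor such an existence theorem.

Several ingredients are borrowed. Lemma 2.2 is the pumping argument of automata theory. The trade-off in the $\sqrt h$ example is the one in Young's checkpoint formula [20]. Section 5 uses Carleman linearization and represents signed quantities by pairs of states, in the spirit of Turakainen [19]. The extraction of integers from power sums is inspired by Hatami and Norine [8] and Acevedo et al. [1]. Undecidability is known for partially observed control with an unbounded number of steps [12] and for matrix-exponential equations [16]. In our result the horizon is bounded, the chain is fully observed and the value is known.

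Section 2 contains the model and three lemmas. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 treats the existence of optimal strategies.

## 2. Properties of delayed impulse strategies

Let $X$ be a Markov chain with generator $Q$ on a finite set $E$, and let $\Theta$ be a finite set of actions. We are given maps $\Gamma:E\times\Theta\to E$, $c:E\times\Theta\to\mathbb R$ and $f,g:E\to\mathbb R$. Our standing assumptions are:

(A1) $0<\Delta<T$. We write $L=T-\Delta$.

(A2) $c\le0$, so that the cost $-c$ of an impulse is non-negative.

A strategy $\Pi=(\tau_i,\xi_i)_{i\ge1}$ consists of non-decreasing stopping times $\tau_i\in[0,L]\cup\{\infty\}$ and actions $\xi_i$ chosen at these times. Almost surely, only finitely many $\tau_i$ are finite. The controller observes the controlled chain and may use an independent random seed.

At time $\tau_i+\Delta$ the chain is moved from its current state $X_i^-$ to $\Gamma(X_i^-,\xi_i)$. Simultaneous impulses are executed in the order of their indices, and $X(t)$ is the state after all executions at $t$. The payoff is
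$$J(\Pi)=\mathbb E\Big\{\int_0^Tf(X(t))\,dt+g(X(T))+\sum_{i:\,\tau_i\le L}c(X_i^-,\xi_i)\Big\}.$$

For $h\ge0$, let $v_h$ be the supremum of $J$ over strategies with $\tau_{i+1}\ge\tau_i+h$. Let $v^{(n)}$ be the supremum over strategies with at most $n$ orders and no lag. The initial state is omitted from the notation. We put $M=1+T\|f\|+\|g\|$, where $\|\cdot\|$ is the supremum norm.

We drive the chain by a marked Poisson process $\omega$ on $[0,T]$, called the *noise*. Points with mark $(x,y)$, $x\ne y$, arrive at rate $Q_{xy}$. Such a point moves the chain to $y$ if it is at $x$, and has no effect otherwise. The total rate is denoted by $\lambda$ and the number of points by $|\omega|$.

**LEMMA 2.1** *The values $v_h$ and $v^{(n)}$ do not change if the controller observes the noise. In that case it suffices to consider non-anticipating functions of $\omega$ that use no seed.*

***Proof.*** Additional information cannot decrease a value. Conversely, a controller who sees only $X$ can draw an independent copy $\omega^\circ$ of the noise from the seed. Form a point process from the observed natural jumps, marked by $(X(t-),X(t))$, and from those points of $\omega^\circ$ whose mark $(x,y)$ has $x\ne X(t-)$.

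This process drives $X$, and its intensities are the constants $Q_{xy}$. By Watanabe's theorem [4, Chapter II], counting processes with constant intensities and no common jumps are independent Poisson processes. Feeding this process to a strategy that observes the noise therefore reproduces the payoff of that strategy. The seed is removed by conditioning on it. ■

For a finite word $w$ of actions, let $\Gamma_w:E\to E$ be the effect of executing it without interruption. Let $K_w(x)\ge0$ be its total cost from the state $x$. Put $R=|E|^{|E|}$.

**LEMMA 2.2** *Every word $w$ has a subsequence $\bar w$ with fewer than $R$ letters such that $\Gamma_{\bar w}=\Gamma_w$ and $K_{\bar w}\le K_w$.*

***Proof.*** If $w$ has at least $R$ letters, two of its prefixes, the empty one included, induce the same map. Delete the letters between them. From every initial state, each remaining letter acts on the same state as before. By (A2) the cost does not increase. Repeat until fewer than $R$ letters remain. ■

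**LEMMA 2.3** *If the initial state $o$ is absorbing for $Q$, then the orders placed in $[0,\Delta]$ by a controller observing $X$ are almost surely functions of the seed alone.*

***Proof.*** We have $X=o$ on $[0,\Delta)$, and $X(\Delta)$ is almost surely determined by the orders placed at time $0$. ■

## 3. Upper bounds for the price of the lag

In this section $C$ denotes constants depending only on $Q,\Gamma,c,f,g,\Delta$ and $T$. These constants, and the thresholds implicit in "small $h$", can be chosen uniformly for $T$ in a compact subset of $(\Delta,\infty)$.

**THEOREM 3.1** *Assume (A1)–(A2). For every initial state and all small $h>0$:*

*i) $v_0-v_h\le C/\log(1/h)$. Moreover, $v_0-v^{(n)}\le C/\log n$ for $n\ge2$.*

*ii) If $c\equiv0$, then $v_0-v_h\le C\sqrt h$.*

*iii) If $c<0$ everywhere, then $v_0-v_h\le Ch$.*

The proof replaces the impulses of an arbitrary strategy by short bursts. A *burst at $t$* executes a word $\bar w$ from Lemma 2.2 at the times $t,t+h,t+2h,\dots$. The word must be known at $t-\Delta$. Bursts that start at least $Rh$ apart respect the lag.

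### 3.1. Approximation on a non-uniform grid

Rounding execution times to a grid is not enough, because a strategy without lag may move the chain arbitrarily often between grid points. We instead run that strategy on an auxiliary noise, whose points are resampled within grid intervals. A slight contraction of time makes the required information available early enough.

**PROPOSITION 3.2** *Let $\beta=Rh\in(0,L)$ and $0=t_0<\dots<t_N=T-\beta$ with $N\ge3$. Put $\ell_k=t_k-t_{k-1}$ and $\ell=\max_k\ell_k$. If $\min_k\ell_k\ge\beta$ and $\ell\log N\le1$, then*
$$v_0-v_h\le C\Big(\ell\log N+N^2h+\sum_{k=1}^N(N-k+1)\,\ell_k^2\Big).\tag{1}$$
*If in addition $c\equiv0$, then*
$$v_0-v_h\le C(\ell+Nh).\tag{2}$$

***Proof.*** Let $\Pi$ be a strategy without lag, given as a non-anticipating function of the noise. Write $J(\Pi)=\mathbb E\{F(\omega)-K(\omega)\}$, where $K\ge0$ is the total impulse cost and $|F|\le M$. Placing no orders earns at least $-M$, so we may assume $J(\Pi)\ge-M$. Then $\mathbb EK(\omega)\le2M$.

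*Step 1. The auxiliary noise.* Put
$$\kappa=\frac{\Delta}{\Delta+2\ell},\qquad I_k=(t_{k-1},t_k].$$
Draw from the seed independent variables $U_{k,j}$, $1\le k\le N$, $j\ge1$, with $U_{k,j}$ uniform on $\kappa I_k$. Move the $j$-th point of $\omega$ in $I_k$ to $U_{k,j}$, keeping its mark, and discard the points after $t_N$.

The result $\tilde\omega$ is a marked Poisson process of rate $\lambda/\kappa$ on $[0,\kappa t_N]$. Its law has the density
$$Z(\omega)=\kappa^{-|\omega|}e^{\lambda\beta}\,1_{\{\omega\text{ has no point after }\kappa t_N\}}\tag{3}$$
with respect to the law of $\omega$. In particular, $\Pi(\tilde\omega)$ almost surely places finitely many orders. Since $\mathbb EZ=1$ and $Z$ is either $0$ or at least $1$,
$$\mathbb E|Z-1|=2\,\mathbb P\{Z=0\}\le2\lambda(T-\kappa t_N)\le C\ell.\tag{4}$$

Let $\tilde X$ be the chain driven by $\tilde\omega$ and controlled by $\Pi(\tilde\omega)$. Put $U_0=0$, $U_k=U_{k,1}$ for $1\le k\le N$, and $U_{N+1}=T$. Let $w_k$ be the word executed on $\tilde X$ during $(U_k,U_{k+1}]$.

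Because $\kappa\ell<\Delta$, the execution times in $\kappa I_k$ are determined by the auxiliary points of earlier intervals. These are independent of $U_k$. Almost surely, therefore, no auxiliary execution occurs at any of $U_1,\dots,U_N$.

*Step 2. A strategy with lag $h$.* Let $k<N$. Given the seed, $w_k$ depends only on the auxiliary points $u\le U_{k+1}-\Delta$. Such a point comes from a point $t$ of $\omega$ with
$$t\le u/\kappa+\ell\le t_{k+1}-\Delta/\kappa+\ell\le t_k-\Delta.$$
Hence $w_k$ is known at time $t_k-\Delta$. If $t_k<\Delta$, then $U_{k+1}\le\kappa(t_k+\ell)<\Delta$ and $w_k$ is empty.

For $k=N$, compute the word using only the points of $\omega$ up to $t_N-\Delta$. Their images have an absolutely continuous law, so this word is almost surely finite. It equals $w_N$ unless $\omega$ has a point in
$$B=\big(t_N-\Delta,\ L/\kappa+\ell\,\big],$$
an interval of length at most $C\ell$.

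Let $\Pi'$ shorten these $N+1$ words by Lemma 2.2 and execute them in bursts at $t_0,\dots,t_N$. It has lag $h$, so $J(\Pi')\le v_h$ by Lemma 2.1. Denote its chain, reward and cost by $X$, $F'$ and $K'$.

*Step 3. Comparison of the paths.* Call an index $k\in\{0,\dots,N\}$ *spoiled* if at least one of the following holds:

- $\omega$ has a point in $[t_k,t_k+\beta]$;
- $k\ge1$ and $\omega$ has two or more points in $I_k$;
- $k=N$ and $\omega$ has a point in $B$.

With $\ell_0=0$,
$$\mathbb P\{k\text{ is spoiled}\}\le\lambda\beta+\lambda^2\ell_k^2+C\ell\,1_{\{k=N\}}.\tag{5}$$

Suppose none of $0,\dots,k$ is spoiled. Then all auxiliary points up to $U_k$ lie in $\{U_1,\dots,U_k\}$. We claim that each burst $j<k$ starts from $\tilde X(U_j)$, ends in $\tilde X(U_{j+1}-)$, and costs no more than $w_j$ costs on $\tilde X$.

Burst $0$ starts from the right state. If burst $j$ does, the other two assertions follow from Lemma 2.2, since neither the burst nor $w_j$ is interrupted. The point of $I_{j+1}$, if there is one, comes after the burst and has the same effect as its image at $U_{j+1}$. So burst $j+1$ starts from $\tilde X(U_{j+1})$, and the claim follows by induction.

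If no index is spoiled, the same argument covers the last burst and gives $X(T)=\tilde X(T)$. If $k$ is the first spoiled index, at most $N-k+2$ bursts are not covered. Consequently
$$K'\le K(\tilde\omega)+R\|c\|\sum_{k=0}^N(N-k+2)\,1_{\{k\text{ is spoiled}\}}.\tag{6}$$

*Step 4. Rewards.* Let $A_k$ be the event that $\omega$ has no point in $I_k$. If $A_k$ occurs and no index is spoiled, then $X=\tilde X(U_k)$ on $(t_{k-1}+\beta,t_k)$. Conditionally on $A_k$, the variable $U_k$ is uniform on $\kappa I_k$ and independent of $\tilde\omega$. Thus
$$\mathbb E\big\{1_{A_k}\ell_kf(\tilde X(U_k))\big\}=\kappa^{-1}\,\mathbb E\Big\{1_{A_k}\int_{\kappa I_k}f(\tilde X(t))\,dt\Big\}.$$

We sum over $k$ and collect the errors. By (5), some index is spoiled with probability at most $C(\ell+Nh)$. The intervals $[t_k,t_k+\beta]$ have total length $(N+1)\beta$. Each of $\sum_k\ell_k\mathbb P(A_k^c)$, $\kappa^{-1}-1$ and $T-\kappa t_N$ is at most $C\ell$. Hence $|\mathbb EF'-\mathbb EF(\tilde\omega)|\le C(\ell+Nh)$, and (4) yields
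$$|\mathbb EF'-\mathbb EF(\omega)|\le C(\ell+Nh).\tag{7}$$
Taking the supremum over $\Pi$ proves (2).

*Step 5. Costs.* The variable $K$ may be unbounded, so (4) cannot be used for it. By Markov's inequality,
$$\mathbb P\{|\tilde\omega|>2\log N\}\le N^{-2}\,\mathbb Ee^{|\tilde\omega|}\le CN^{-2}.$$
On this event we use $K'\le R\|c\|(N+1)$, and on its complement we use (6). For configurations with at most $2\log N$ points, (3) gives
$$Z\le\exp\big(4\ell\log N/\Delta+\lambda\beta\big)\le1+C\ell\log N.$$
Together with (5), this shows
$$\mathbb EK'\le(1+C\ell\log N)\,\mathbb EK(\omega)+C\Big(\frac1N+\ell+N^2h+\sum_{k=1}^N(N-k+1)\ell_k^2\Big).$$
Now $\mathbb EK(\omega)\le2M$ and $1/N\le\ell/\Delta$. Combining this with (7) proves (1). ■

### 3.2. Strictly positive costs

**LEMMA 3.3** *Suppose $c\le-c_0<0$. Then $v_0$ is the supremum of $J$ over non-anticipating functions of the noise that almost surely place at most $C(|\omega|+1)$ orders.*

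***Proof.*** Take a strategy with a finite payoff. Let $\nu$ be its number of orders and $(\mathcal F_t)$ the filtration of the noise. Find the first $i\le\nu$, if any, for which
$$\mathbb E\{\nu-i+1\mid\mathcal F_{\tau_i}\}>2M/c_0,$$
and cancel the orders $i,i+1,\dots$. This saves more than $2M$ in conditional expected cost and changes the reward by at most $2M$. The costs of earlier orders are unaffected, so the payoff does not decrease.

Let $i$ be a surviving order. With conditional probability at least $e^{-\lambda T}$, no point follows $\tau_i$. On that continuation the original strategy therefore places at most $2Me^{\lambda T}/c_0$ orders from $i$ onwards. By non-anticipation, this also bounds the number of orders from $i$ onwards placed before the next point. The points divide $[0,T]$ into $|\omega|+1$ intervals, and the bound follows. ■

### 3.3. Proof of the upper bounds

***Proof of Theorem 3.1.*** (i) Apply (1) with $m=\lceil h^{-1/6}\rceil$, $N=m^2$ and
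$$\ell_k=\frac{T-\beta}{H\,(N-k+m)},\qquad H=\sum_{j=m}^{N+m-1}\frac1j.$$
Here $\log(m+1)\le H\le1+\log(m+1)$. The shortest interval has order $h^{1/3}/\log(1/h)$, so it exceeds $\beta$ for small $h$. Moreover,
$$\ell\log N\le\frac{2T}m,\qquad N^2h\le Ch^{1/3},\qquad\sum_k(N-k+1)\ell_k^2\le\frac{T^2}H\le\frac{6T^2}{\log(1/h)}.$$
This proves the first bound. A strategy with lag $L/(n-1)$ places at most $n$ orders, which gives the second bound for large $n$. The remaining $n$ are covered by enlarging $C$.

(ii) Apply (2) to a uniform grid with $N=\lceil h^{-1/2}\rceil$.

(iii) Take $\Pi$ as in Lemma 3.3. Choose $N$ so that $b=T/(N+1)\in[Rh,2Rh]$, and put $t_k=kb$. For small $h$ we have $2b<\min(\Delta,L)$.

For $1\le k<N$, let $w_k$ be the word that $\Pi$ executes in $(t_{k-1},t_k]$. Let $w_N$ be the word it would execute in $(t_{N-1},T]$ if no point followed $t_N-\Delta$. Each $w_k$ is known at $t_k-\Delta$, and is empty if $t_k<\Delta$. Let $\Pi'$ execute $\bar w_k$ in a burst at $t_k$. Define the random set
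$$D=(t_N-\Delta,L]\ \cup\ (t_{N-1},T]\ \cup\bigcup_{k<N,\ w_k\ne\emptyset}(t_{k-1},t_{k+1}].$$
Its length satisfies $|D|\le Ch(|\omega|+1)$.

If no point of $\omega$ falls in $D$, the two chains agree outside $D$ and at $T$, and $\Pi'$ costs no more than $\Pi$. The loss is then at most $2\|f\||D|$. In every case the loss is at most $C(|\omega|+1)$.

Since $b<\Delta$, whether $t\in D$ depends only on the points before $t$. The Mecke equation [11, Theorem 4.1] evaluates an expected sum over the points by inserting a point at $t$ and integrating against the intensity. It gives
$$\mathbb E\Big\{(|\omega|+1)\sum_{t\in\omega}1_{\{t\in D\}}\Big\}=\lambda\,\mathbb E\big\{(|\omega|+2)\,|D|\big\}\le Ch.$$
Hence $J(\Pi)-J(\Pi')\le Ch$. ■

**COROLLARY 3.4** *Under (A2) and for fixed $\Delta>0$, the value $v_0$ is a continuous function of $T\in(\Delta,\infty)$.*

***Proof.*** By [17, Theorem 5.3], for $h>0$ the value $v_h$ is continuous in the horizon outside $\{\Delta+mh:m=0,1,\dots\}$. Given $T_0>\Delta$, choose $h_j\to0$ such that $T_0$ lies outside all the corresponding sets. Then each $v_{h_j}$ is continuous at $T_0$, and $v_{h_j}\to v_0$ uniformly near $T_0$ by Theorem 3.1(i). ■

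## 4. Lower bounds for the price of the lag

All examples have a single action, which is omitted from the notation.

### 4.1. A four-state chain with a logarithmic price

Consider a machine that is not installed ($o$), new ($0$), worn ($1$) or broken ($2$). The only natural transitions are $0\to1$ and $1\to2$, both with rate $1$. Let
$$\Gamma(o)=\Gamma(0)=\Gamma(1)=0,\qquad\Gamma(2)=2,\qquad f=-1_{\{o\}},\qquad c=g=-1_{\{2\}}.$$
A service visit thus installs or renews the machine for free. It costs one unit, and achieves nothing, if the machine is broken. The initial state is $o$.

**THEOREM 4.1** *Let $0<\Delta<T$ and $L_0=\min(L,\Delta)$. In this model $v_0=-\Delta$, and all limit points of*
$$(v_0-v_h)\log(1/h)\quad(h\to0)\qquad\text{and}\qquad(v_0-v^{(n)})\log n\quad(n\to\infty)$$
*lie in $[L_0^2/2,\ L^2/2]$. In particular, if $T\le2\Delta$, both expressions converge to $(T-\Delta)^2/2$.*

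***Proof.*** Every strategy has $J\le-\Delta$. We call $-\Delta-J$ its *loss*. Consider deterministic orders $\tau_1\le\dots\le\tau_n\le L$, with gaps $\ell_i=\tau_{i+1}-\tau_i$ for $i<n$ and $\ell_n=L-\tau_n$.

A new machine survives a gap of length $\ell$ with probability $(1+\ell)e^{-\ell}=e^{-\psi(\ell)}$, where $\psi(\ell)=\ell-\log(1+\ell)$. One unit is paid at the end of every gap by which the machine has broken. The loss is therefore
$$\tau_1+\sum_{k=1}^n\big(1-e^{-S_k}\big),\qquad S_k=\sum_{i\le k}\psi(\ell_i).\tag{8}$$
We have $\psi(\ell)\le\ell^2/2$, and $\psi(\ell)\sim\ell^2/2$ as $\ell\to0$. Write $H_n=\sum_{j\le n}1/j$.

*Upper estimates.* Take $\tau_1=0$ and $\ell_i=L/(H_n(n-i+1))$. Then (8) is at most
$$\frac12\sum_i(n-i+1)\ell_i^2=\frac{L^2}{2H_n}.$$
This proves $v_0=-\Delta$ and the upper estimate for $v_0-v^{(n)}$. The shortest gap is $L/(nH_n)$. For $n=\lfloor1/(h\log^2(1/h))\rfloor$ and small $h$ it exceeds $h$, while $H_n\sim\log(1/h)$. This gives the upper estimate for $v_0-v_h$.

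*Lower estimates.* Shortening the horizon to $\Delta+L_0$ cannot increase the loss of a strategy, because all rewards are non-positive and state $2$ is never left. So assume $L=L_0\le\Delta$. By Lemma 2.3 it suffices to treat deterministic strategies.

Take a sequence of them, indexed by $n\to\infty$, with $n'\le n$ orders. We may assume that their losses tend to zero. Then (8) gives $\tau_1\to0$ and $S_{n'}\to0$, so the longest gap tends to zero. By (8) and the Cauchy–Schwarz inequality, the loss is at least
$$\Big(\frac12-o(1)\Big)\sum_{i=1}^{n'}(n'-i+1)\ell_i^2\ \ge\ \Big(\frac12-o(1)\Big)\frac{(L_0-\tau_1)^2}{H_{n}}.$$
This is the lower estimate for $v_0-v^{(n)}$. A lag $h$ allows at most $L_0/h+1$ orders, which gives the lower estimate for $v_0-v_h$. ■

For $T\le2\Delta$, the least number of impulses that achieves accuracy $\varepsilon$ is therefore $\exp\big((1+o(1))L^2/(2\varepsilon)\big)$.

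The delay is responsible for this slow convergence. With $\Delta=0$, install the machine at once and service it in state $1$ as soon as the lag permits. A breakdown then requires two jumps within time $h$ of an impulse. The expected number of impulses is at most $1+T$, so the price of the lag is at most $(1+T)h^2/2$.

### 4.2. Free impulses and strictly positive costs

**PROPOSITION 4.2** *Let $0<\Delta<T$. There is a three-state model with $c\equiv0$ and $\liminf_{h\to0}(v_0-v_h)/\sqrt h>0$. There is a three-state model with $c<0$ and $v_0-v_h=h$ for small $h$.*

***Proof.*** For the first model take $E=\{o,0,1\}$, started at $o$, with the single transition $0\to1$ of rate $1$. Let
$$\Gamma(o)=0,\qquad\Gamma(0)=\Gamma(1)=o,\qquad f=-1_{\{o,1\}},\qquad c=g=0.$$
Again $J\le-\Delta$. One order at time $0$, followed by double orders at spacing $L/n$, loses at most $L^2/(2n)$. Hence $v_0=-\Delta$.

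Now impose the lag and put $L_1=\min(L,\Delta,1)$. By Lemma 2.3 we may take the executions in $[\Delta,\Delta+L_1]$ to be deterministic. Suppose that within this interval the chain spends a total time $s$ in $o$, and $n$ periods of lengths $\ell_1,\dots,\ell_n$ in $\{0,1\}$. Then $s\ge(n-1)h$ and $\sum_i\ell_i=L_1-s$.

The expected time in state $1$ during the $i$-th period is $\ell_i-1+e^{-\ell_i}\ge\ell_i^2/3$. If $s\ge L_1/2$, the loss is at least $L_1/2$. Otherwise it is at least
$$(n-1)h+\frac{L_1^2}{12n}\ \ge\ L_1\sqrt{h/3}-h.$$

For the second model take $E=\{0,1,2\}$, started at $0$, with $Q=0$, $\Gamma(x)=\min(x+1,2)$, $f=1_{\{2\}}$, $g=0$ and $c=-L/4$. For $0\le h\le L/2$ it is optimal to order at $0$ and $h$, so $v_h=L/2-h$. ■

## 5. Existence of optimal strategies without decision lag

For $h>0$ an optimal strategy always exists [17, Theorem 5.1]. For $h=0$, the model of Theorem 4.1 has none, because (8) is positive. One might hope for a test that identifies the cases in which an optimal strategy survives the removal of the lag. The next theorem rules this out.

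**THEOREM 5.1** *Let $A$ be a recursively enumerable set of rational numbers in $(0,1)$. There is a finite model with one action, $c\equiv0$, integer-valued $Q,f,g$ and a fixed initial state, with the following property. For $\Delta=1$ and $T=1+L$ with any real $L\in(0,1)$, we have $v_0=-1$, and the following are equivalent:*

*i) the problem without lag has an optimal strategy;*

*ii) $v_h=v_0$ for some $h>0$;*

*iii) $v^{(n)}=v_0$ for some $n$;*

*iv) $L\in A$.*

*In particular, for one such model each of (i)–(iii) is undecidable as a property of the rational number $T$.*

### 5.1. Reduction to polynomials in the gaps

For deterministic orders $\tau_1\le\dots\le\tau_n\le L$, define the gaps $\ell_1,\dots,\ell_n$ as in Subsection 4.1. Put
$$\rho=\ell_n,\qquad s_k=\sum_{i=1}^n\ell_i^k\quad(k\ge1).$$

**LEMMA 5.2** *Let $\Phi$ be an integer polynomial in $\rho$ and finitely many $s_k$. There are a positive integer $q$ and a finite model with one action, $c\equiv0$, integer-valued $Q,f,g$ and an absorbing initial state $o$, such that for all $0<\Delta<T$ every non-empty deterministic strategy has*
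$$J=-\Delta-\tau_1-e^{-q(L-\tau_1)}\,\Phi(\rho,s_1,s_2,\dots).\tag{9}$$
*The strategy with no orders has $J=-T$.*

***Proof.*** Regard $\rho$ and $s_k$ as functions of the time elapsed since the first execution, counting the current unfinished gap. They start at zero. Between executions $\dot\rho=1$ and $\dot s_k=k\rho^{k-1}$. An execution sets $\rho$ to zero and leaves every $s_k$ unchanged.

Give $\rho$ weight $1$ and $s_k$ weight $k$. Let $z\in\mathbb R^m$ be the row vector of all monomials whose weight is at most that of $\Phi$, with the constant monomial first. Differentiation lowers weights, so $\dot z=zG$ for an integer matrix $G$, and $z(0)=e_1$. An execution replaces $z$ by $zW$, where the diagonal matrix $W$ erases the monomials containing $\rho$. Finally, $\Phi=z\cdot\phi$ for an integer vector $\phi$.

Let $S=\{0,\pm e_1,\dots,\pm e_m\}$ and $E=S\cup\{o\}$. Choose an integer $q>\max_{x\in S}\|xG\|_1$. A state $x\in S$ is replaced

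- by $e_j$ at rate $(xG)_j^+$;
- by $-e_j$ at rate $(xG)_j^-$;
- by $0$ at rate $q-\|xG\|_1$.

Replacements of $x$ by itself are ignored. The mean drift at $x$ is $xG-qx$. Define $\Gamma(o)=e_1$, $f=-1_{\{o\}}$ and $g(o)=0$. For $x\in S$ put $\Gamma(x)=xW$ and $g(x)=-x\cdot\phi$.

At time $t$ after the first execution, the mean of the chain is $e^{-qt}z(t)$. Indeed, both vectors have the same initial value, satisfy the same linear equation, and are multiplied by $W$ at each later execution. This gives (9). ■

### 5.2. Proof of the theorem and remarks

***Proof of Theorem 5.1.*** The Davis–Putnam–Robinson–Matiyasevich theorem [13] states that every recursively enumerable set of tuples of non-negative integers is a projection of the set of non-negative integer zeros of an integer polynomial. Apply it to the pairs $(n_1,n_2)$ with $n_1/(n_2+1)\in A$, obtaining $P(n_1,\dots,n_d)$. Put
$$P^*(t,n_1,\dots,n_d)=P(n_1,\dots,n_d)^2+\big((n_2+1)t-n_1\big)^2.$$
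Then $L\in A$ if and only if $P^*(L,\cdot)$ has a zero in non-negative integers.

Consider the expressions
$$\Phi_0=\sum_i\ell_i\prod_{k=0}^d\big(\ell_i-(k+1)\rho\big)^2,\qquad
\Psi_j=\sum_i\ell_i\prod_{\substack{0\le k\le d\\k\ne j}}\big(\ell_i-(k+1)\rho\big),\quad1\le j\le d.$$
They are integer polynomials in $\rho,s_1,s_2,\dots$, and $\Phi_0\ge0$ for all gap sequences.

Suppose that $\Phi_0=0$ and $s_1>0$. Then $\rho>0$, and every non-zero gap belongs to $\{\rho,2\rho,\dots,(d+1)\rho\}$. If $n_j$ denotes the number of gaps equal to $(j+1)\rho$, then
$$\Psi_j=\gamma_j\rho^{d+1}n_j,\qquad\gamma_j=(j+1)\prod_{\substack{0\le k\le d\\k\ne j}}(j-k)\ne0.\tag{10}$$

Let $r$ be the degree of $P^*$ and set
$$\Phi_1=|\gamma_1\cdots\gamma_d|^{r}\,\rho^{(d+1)r+1}\,P^*\Big(s_1,\frac{\Psi_1}{\gamma_1\rho^{d+1}},\dots,\frac{\Psi_d}{\gamma_d\rho^{d+1}}\Big).$$
This is an integer polynomial, non-negative for $\rho\ge0$. Apply Lemma 5.2 to $\Phi=\Phi_0+\Phi_1$. Since $L<\Delta$, Lemma 2.3 shows that every strategy is a mixture of deterministic ones. Hence $v_0\le-1$ by (9).

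With $\tau_1=0$ and $n$ equal gaps, we have $\Phi_0=0$, all $\Psi_j=0$ and $\rho=L/n$. Thus $\Phi\to0$ as $n\to\infty$, and $v_0=-1$.

(i) ⇒ (iv). If an optimal strategy exists, so does a deterministic one. It has $\tau_1=0$, $s_1=L$ and $\Phi_0=\Phi_1=0$. By (10), $P^*(L,n_1,\dots,n_d)=0$, so $L\in A$.

(iv) ⇒ (ii). Take a zero $(n_1,\dots,n_d)$ of $P^*(L,\cdot)$. Start at $\tau_1=0$, use $n_j$ gaps of length $(j+1)\rho$ for each $j$, and end with one gap of length $\rho$. Choose $\rho>0$ so that the gaps sum to $L$. This strategy has lag $\rho$ and payoff $-1$.

(ii) ⇒ (iii). A positive lag bounds the number of orders.

(iii) ⇒ (i). For each number of orders, (9) is continuous on the compact set of possible ordering times. Hence $v^{(n)}$ is attained.

For the last assertion, take $A$ recursively enumerable but not recursive. ■

**REMARK 5.3** For non-recursive $A$, the lag in (ii) has no positive rational lower bound computable from $L\in\mathbb Q\cap(0,1)$. Such a bound would bound the number of gaps in some optimal strategy, and hence $n_1,\dots,n_d$. A finite search would then decide whether $L\in A$.

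**REMARK 5.4** Our examples are weak Feller processes with bounded continuous data, so they limit any extension of [17] to $h=0$. The upper bounds, by contrast, have no analogue in that generality. Take a constant process on the compact space $\{1,2,\dots,\infty\}$, started at $1$, with $\Gamma(k)=k+1$, $\Gamma(\infty)=\infty$ and $c=f=0$. Let $g(k)=-a_k$ and $g(\infty)=0$, where $a_k\downarrow0$. Then $v_0-v^{(n)}=a_{n+1}$, which can tend to zero arbitrarily slowly.
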